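# Rank Aggregation on Arbitrary Comparison Graphs: The Price of Efficient Robustness Is Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of Bradley-Terry-Luce (BTL) weights when an adversary may tamper with a fraction of the comparisons involving each item. Every comparison graph has a breakdown point $\gamma^*$, the corruption rate at which the weights cease to be identifiable. Agarwal et al. (2020) located it at $1/4$ for Erdős-Rényi graphs, and asked whether recovery on arbitrary graphs is efficient or intractable. We determine how close to the breakdown point a polynomial-time algorithm can get, up to a factor $(\log\log n)^2$. We give a deterministic algorithm that tolerates corruption rate $\Omega(\gamma^*/\log n)$ on every graph with $n$ items. It is exact without noise and stable with noise. We then show that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm tolerates rate $\omega((\log\log n)^2/\log n)$, even on graphs with $\gamma^*\ge 1/5$. Recovery can therefore be intractable at a vanishing corruption rate on graphs that are statistically almost as robust as random graphs.

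## 1. Introduction

Rankings of products, players and language models are often computed from pairwise comparisons, usually by fitting the BTL model (Bradley & Terry, 1952). The parties being ranked have reasons to falsify these comparisons. The analyst also rarely chooses which pairs are compared, so the comparison graph may have hubs, communities and bottlenecks.

Agarwal et al. (2020) introduced a contamination model for this problem and gave an efficient algorithm for Erdős-Rényi graphs. Its analysis relies on expansion and short cycles. An arbitrary graph has neither, and the corruption it can withstand depends on its structure. The natural benchmark for an algorithm is then the breakdown point of the graph it is given. We show that polynomial-time algorithms can come within a logarithmic factor of this benchmark, and essentially no closer.

### 1.1. Problem Formulation

There are $n\ge2$ items with positive weights $\mathbf w^*$ summing to one. Item $u$ beats item $v$ with probability $p^*_{uv}=w^*_u/(w^*_u+w^*_v)$. Each edge of a connected graph $G^*=(V,E^*)$ is labeled with the fraction of wins in $L$ independent comparisons. When $L=\infty$, the label is $p^*_{uv}$.

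An adversary who sees everything then inserts, deletes and relabels edges. The *corruption rate* is at most $\gamma$ if, at every vertex $u$, at most $\gamma|E^*(u)|$ incident edges are inserted, deleted or relabeled. We observe the resulting graph $G=(V,E)$ with labels $p_{uv}$, and call its inserted and relabeled edges *corrupted*. This is the per-vertex model of Agarwal et al. (2020), with $G^*$ now arbitrary.

The *breakdown point* $\gamma^*(G^*)$ is the smallest rate at which, for $L=\infty$, the same observation can be produced from $G^*$ under two different weight vectors. We ask:

- *What fraction of the breakdown point can a polynomial-time algorithm tolerate on every graph?*
- *Can recovery be intractable when the corruption rate is far below the breakdown point?*

**Notation.** For an edge set $F$, we write $F(u)$ for its edges at $u$ and $F(S,V\setminus S)$ for its edges across a cut. Both sides of a cut are nonempty. Put $\theta^*_u=\log w^*_u$ and $y_{uv}=\log(p_{uv}/p_{vu})$, with $y_{uv}=0$ if $p_{uv}\in\{0,1\}$. Logarithms are natural.

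### 1.2. Overview of Results

Agarwal et al. (2020) pose their question about arbitrary graphs under the *cut-majority condition*, which requires most edges of every cut to be uncorrupted. Under that condition, $\ell_1$ regression already recovers the weights (Section 2). Once the corruption rate is bounded, however, cut-majority can be much stronger than identifiability.

**Example 1** (A mostly corrupted cut)**.** *Join two cliques of size $n/2$ by a perfect matching. Also join one vertex $u$ to $n/4$ further vertices of the opposite clique. Every cut contains at least a third of the edges at some vertex, so Theorem 1 gives $\gamma^*\ge1/6$. Yet corrupting the matching, which has rate $2/n$, violates cut-majority and can mislead $\ell_1$ regression. The edges at $u$ are outnumbered in this cut, but few of them can be corrupted.*

The example suggests measuring a cut by the vertex at which it is most concentrated.

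**Theorem 1** (Informal)**.** *Up to a factor of two, $\gamma^*$ is the largest $\kappa$ such that every cut contains a $\kappa$ fraction of the edges at some vertex.*

This is a short adaptation of an argument of Agarwal et al. Our main contributions are the next two theorems.

**Theorem 2** (Informal)**.** *On every graph, a deterministic polynomial-time algorithm tolerates corruption rate $\Omega(\gamma^*/\log n)$. It is exact for $L=\infty$, and it amplifies noise in the log-odds by at most $O(n^{1+\epsilon})$.*

**Theorem 3** (Informal)**.** *Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm tolerates rate $\omega((\log\log n)^2/\log n)$ on all graphs with $\gamma^*\ge1/5$, even for $L=\infty$.*

Thus, on graphs with $\gamma^*\ge1/5$, exhaustive search tolerates a constant rate, while the threshold for polynomial time is $(\log n)^{-1+o(1)}$.

The algorithm starts from the observation in Example 1: every cut can be crossed along a random edge that is corrupted with probability $O(\gamma/\gamma^*)$. Clusters of items explore the graph through such edges. Two clusters merge when their explorations often end at the same item. For clusters that stay apart, each round raises the entropy of the endpoint by a constant, so the process stops after $O(\log n)$ rounds.

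The lower bound needs a graph that hides a solution to an NP-hard problem and yet has no weak cut. We first make the relative weight of two items hard to compute. We then remove every other weak cut by tying each auxiliary item to the computation that determines its weight.

### 1.3. Related Work

The algorithm of Agarwal et al. (2020) tolerates a rate of order $\log d/\log n$ on Erdős-Rényi graphs of average degree $d$. Datar et al. (2022) treat Byzantine voters, also on Erdős-Rényi graphs. Lerman & Shi (2019) require most short cycles through each edge to be otherwise clean. Reddy et al. (2009) and Osting et al. (2013) study $\ell_1$ regression on graphs. Work on monotone adversaries allows additional comparisons but keeps their outcomes truthful (Yang et al., 2024; Lee et al., 2026; Yang & Ma, 2026). Khosravi & Huo (2026) certify how many corrupted records a leaderboard claim withstands. We know of no earlier efficient algorithm within a polylogarithmic factor of $\gamma^*$ on all graphs, and no earlier hardness result below $\gamma^*$.

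The parameter $\kappa$ is a normalized min-max cut. For the $s$-$t$ version, Charikar et al. (2017) give an $O(\sqrt n)$-approximation and Kalhan et al. (2019) prove hardness below a factor of 2. In coding terms, $\kappa$ is a minimum distance, whereas our problem is decoding. Dumer et al. (2003) prove hardness of decoding linear codes beyond half the minimum distance. Theorem 3 applies at a vanishing fraction of it.

Several of our tools come from elsewhere. Entropy growth is used to control random walks by Benjamini et al. (2015) and cut-matching games by Khandekar et al. (2007). Our inequality for mixtures is close to one of Kolchinsky & Tracey (2017). The reduction uses minimal sensitive sets as in Nisan (1991), short lists of polynomials as in Dinur et al. (2003), and descent through a circuit as in Goldwasser et al. (2015). Its counting step uses the spread families of Alweiss et al. (2021), with a second-moment argument in the manner of Mossel et al. (2022).

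## 2. A Cut-Based Characterization of the Breakdown Point

**Definition 1** (Load)**.** *For $F\subseteq E^*$, let*
$$\mathrm{load}(F)=\max_{u\in V}\frac{|F(u)|}{|E^*(u)|},\qquad \kappa=\min_S\ \mathrm{load}\big(E^*(S,V\setminus S)\big).$$

**Theorem 1.** *The breakdown point is the minimum of $\max\{\mathrm{load}(F_1),\mathrm{load}(F_2)\}$ over all cuts and all partitions $E^*(S,V\setminus S)=F_1\cup F_2$. In particular, $\kappa/2\le\gamma^*\le\kappa$.*

For comparison, suppose that cut-majority holds and $L=\infty$. Moving from $\theta^*$ to $\theta^*+h$ raises $\sum_{uv\in E}|\theta_u-\theta_v-y_{uv}|$ by at least
$$\sum_{uv\text{ uncorrupted}}|h_u-h_v|-\sum_{uv\text{ corrupted}}|h_u-h_v|.$$
Integrating over the cuts $\{u:h_u>t\}$ shows that this is positive unless $h$ is constant. This standard null-space argument makes $\ell_1$ regression exact. The next section handles the case where some cuts are mostly corrupted.

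## 3. An Algorithm for Arbitrary Comparison Graphs

**Theorem 2.** *For every $\epsilon>0$ there are constants $c_1,c_2>0$ and a deterministic polynomial-time algorithm with the following guarantee. Let $G^*$ be any connected graph, and let $G$ be obtained from it at corruption rate*
$$\gamma\le c_1\,\gamma^*(G^*)/\log n.$$
*Suppose that $|y_{uv}-(\theta^*_u-\theta^*_v)|\le\eta$ on every uncorrupted edge. Given only $G$, the algorithm returns $\mathbf w$ with*
$$\max_u|\log(w_u/w^*_u)|\le c_2\,n^{1+\epsilon}\eta.$$

**Corollary 1.** *At this corruption rate, recovery is exact if $L=\infty$. If $b\ge\max_{u,v}w^*_u/w^*_v$ and $L\ge8(1+b)^2\log n$, the error is $O(b\,n^{1+\epsilon}\sqrt{\log n/L})$ with probability at least $1-n^{-2}$.*

The factor $n^{1+\epsilon}$ in Theorem 2 cannot be replaced by $o(n)$. On a path, errors of size $\eta$ that all point the same way are indistinguishable from a change of weights. We do not claim that Corollary 1 is optimal for sampling noise.

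### 3.1. Crossing a Cut Safely

Given a cut $(S,V\setminus S)$, choose a vertex $u$ maximizing $|E(u)\cap E(S,V\setminus S)|/|E(u)|$. It may lie on either side. Let $\nu_S$ be the uniform distribution on the crossing edges at $u$.

**Lemma 1.** *If $\gamma\le\kappa/4$, then every $\nu_S$ is well defined and gives the corrupted edges total mass at most $3\gamma/\kappa$.*

This is our only use of the corruption budget. The algorithm applies to any other budget for which such distributions can be computed.

### 3.2. Algorithm

We maintain a partition of $V$ into *clusters*. A cluster $C$ has:

- a root $r_C\in C$;
- for each $v\in C$, an *offset* $x_v$ that estimates $\theta^*_v-\theta^*_{r_C}$;
- a distribution $\Pi_C$ on *claims* $(v,s)\in V\times\mathbb R$, where $s$ estimates $\theta^*_v-\theta^*_{r_C}$ and $v$ need not lie in $C$.

Let $\mu_C$ be the law of $v$ under $\Pi_C$. The *overlap* of clusters $C$ and $D$ is $\sum_v\min\{\mu_C(v),\mu_D(v)\}$.

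Fix an integer $k\ge4$ with $\log8/\log(k/2)\le\epsilon$, and put
$$R=1+\Big\lfloor\frac{\log n}{\log(k/2)}\Big\rfloor,\qquad \tau=\frac1{2k^2},\qquad Q=20k^2R.$$
The random experiments below only define distributions. The algorithm computes these distributions exactly, by enumeration.

**Algorithm 1** (Explore and Merge)**.** Start with singleton clusters, zero offsets, and $\Pi_{\{v\}}$ concentrated on $(v,0)$. While more than one cluster remains, perform the following round.

1. **Explore.** Let $k'$ be the smaller of $k$ and the number of clusters. For each cluster $C$, set $C_1=C$ and $o_1=0$. For $j=2,\dots,k'$, draw an edge $uv$ from $\nu_S$, where $S=C_1\cup\dots\cup C_{j-1}$. Say $u\in C_i$ and $v\notin S$. Let $C_j$ be the cluster of $v$, and set
$$o_j=o_i+x_u+y_{vu}-x_v.$$
Finally, draw $J$ uniformly from $\{1,\dots,k'\}$ and $(v,s)$ from $\Pi_{C_J}$. Simultaneously for all $C$, replace $\Pi_C$ by the law of $(v,o_J+s)$.

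2. **Thin.** For each $C$ and $v$, replace the conditional law of $s$ given $v$ by the uniform law on its quantiles at levels $(2i-1)/(2Q)$, for $i=1,\dots,Q$.

3. **Merge.** Choose a maximal family of *leaders* with pairwise overlaps below $\tau$. Assign every other cluster $D$ to a leader $C$ with which it has overlap at least $\tau$. Draw $v$ with probability proportional to $\min\{\mu_C(v),\mu_D(v)\}$. Given $v$, draw $s$ from $\Pi_C$ and $s'$ from $\Pi_D$ independently. Add a median of $s-s'$ to all offsets in $D$, and merge $D$ into $C$. The leader keeps its root and its distribution.

Return $w_v\propto e^{x_v}$.

**Lemma 2.** *Algorithm 1 stops within $R$ rounds.*

**Lemma 3.** *Suppose every $\nu_S$ gives the corrupted edges mass at most $1/(20k^3R)$. Let $\Delta_t=((4k)^t-1)\eta$. After $t$ rounds, every offset has error at most $\Delta_t$. For every cluster $C$, a claim drawn from $\Pi_C$ has error above $\Delta_t$ with probability at most $t/(10k^2R)$.*

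## 4. A Nearly Matching Computational Barrier

Say that an algorithm *tolerates rate $\gamma(n)$ on robust graphs* if, with probability at least $2/3$, it estimates all ratios $w^*_u/w^*_v$ within a factor $1.4$ on every instance such that:

- $\gamma^*(G^*)\ge1/5$, $L=\infty$, and all weight ratios are at most 2;
- the adversary only relabels edges, at rate at most $\gamma(n)$.

**Theorem 3.** *Suppose a randomized polynomial-time algorithm tolerates rate $\gamma(n)$ on robust graphs.*

*(a) If $\gamma(n)\ge(\log n)^{-1+\epsilon}$ for some $\epsilon\in(0,1)$, then NP has randomized quasi-polynomial-time algorithms.*

*(b) If $\gamma(n)=\omega((\log\log n)^2/\log n)$, then for every $\alpha>0$, 3SAT instances of size $N$ can be solved in randomized time $2^{O(N^\alpha)}$. In particular, the randomized Exponential Time Hypothesis fails.*

### 4.1. Star Systems

Throughout the reduction, $N$ is a sufficiently large size parameter and $d$ is an integer with $\log^2N\le d\le N$. The corruption rate will be $1/d$.

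**Definition 2** (Star system)**.** *A star system consists of nodes, including two terminals $\mathbf 0$ and $\mathbf 1$, together with links and stars. A link is a pair of nodes. A star is a center node with a nonempty multiset of leaf nodes.*

*A $\{0,1\}$-labeling $f$ of the nodes is $\beta$-light if linked nodes have equal labels and, in every star, at most a $\beta$ fraction of the leaves differ from the center. Light means $0.45$-light.*

**Lemma 4.** *From a star system one can build a labeled graph $G$, whose vertices include the nodes, in time polynomial in $d$ and the size of the system. Suppose that*

*(i) some $(1/d)$-light labeling $f^*$ has $f^*(\mathbf 0)=0$ and $f^*(\mathbf 1)=1$, and*

*(ii) every light labeling with $f(\mathbf 0)=f(\mathbf 1)$ is constant.*

*Then $G$ has breakdown point at least $1/5$. It arises by relabeling at rate at most $1/d$ from weights whose ratios are at most 2 and which satisfy $w^*_v/w^*_{\mathbf 0}=2^{f^*(v)}$ on nodes.*

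### 4.2. The Reduction

Call a system *compact* if its size and construction time are $2^{O(d\log N\log d)}$. The nearly linear dependence of this exponent on $d$ is what makes Theorem 3 nearly tight.

We first control the two terminals only. Clauses are taken to have three distinct variables.

**Lemma 5.** *Fix $\delta>0$. From a 3-CNF formula $\psi$ of size $N^{O(1)}$ one can build a compact star system, with a Boolean circuit of size $N^{O(1)}$ for each node, such that:*

*(a) On any satisfying assignment, the circuits output a $(1/d)$-light labeling with $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$.*

*(b) If every assignment violates at least a $\delta$ fraction of the clauses, then every light labeling has $f(\mathbf 0)=f(\mathbf 1)$.*

The nodes of this system are statements about a satisfying assignment. In case (b), a labeling that separates the terminals must accept exponentially many minimal statements. It then accepts most random statements of a certain form, each of which is unlikely to be true, and this overloads a star.

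Lemma 5 leaves many nonconstant light labelings that agree on the terminals. These would make the weights unidentifiable. The next lemma removes all of them.

**Lemma 6.** *From a 3-CNF formula $\varphi$ of size at most $N$ one can build a compact star system with a designated node $v_i$ for each variable. If $\varphi$ has exactly one satisfying assignment $x^*$, then conditions (i) and (ii) of Lemma 4 hold, with $f^*(v_i)=x^*_i$.*

## 5. Conclusion and Discussion

Under the randomized Exponential Time Hypothesis, the worst-case ratio between the breakdown point and the rate tolerable in polynomial time is $\log n$, up to a factor $(\log\log n)^2$. Closing that remaining factor is open.

Our results concern the tolerable corruption rate. For finite $L$, our error bound covers all graphs at once, and on Erdős-Rényi graphs it is weaker than that of Agarwal et al. (2020). It would be valuable to combine the tolerance of Theorem 2 with the best statistical error for each graph, and to reduce the running time to near-linear.

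## A. Appendix

The three external results used in the reduction are stated in Section A.11.

### A.1. Proof of Theorem 1

Suppose $E^*(S,V\setminus S)=F_1\cup F_2$. Take any $\mathbf w$, and obtain $\mathbf w'$ by doubling the weights in $S$ and normalizing. Label $F_1$ according to $\mathbf w'$ and all other edges according to $\mathbf w$. This observation arises from $\mathbf w$ by relabeling $F_1$, and from $\mathbf w'$ by relabeling $F_2$.

Conversely, suppose one observation arises from both $\mathbf w\ne\mathbf w'$ at rate $\gamma$. Let $S$ be the set where $w_u/w'_u$ is largest. The two vectors give different probabilities to every edge of $E^*(S,V\setminus S)$. Each such edge is therefore deleted or relabeled in at least one of the two explanations. So the cut splits into two sets of load at most $\gamma$.

The inequalities follow because load is monotone and subadditive. □

### A.2. Proof of Lemma 1

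The degree of $u$ in $G$ lies between $(1-\gamma)|E^*(u)|$ and $(1+\gamma)|E^*(u)|$. Hence at most a fraction $\gamma/(1-\gamma)\le4\gamma/3$ of its edges in $G$ are corrupted.

Some vertex has at least a $\kappa$ fraction of its edges across the cut in $G^*$. In $G$ this fraction is at least $(\kappa-\gamma)/(1+\gamma)\ge3\kappa/5$, and the vertex defining $\nu_S$ does at least as well. The corrupted mass is thus at most $(4\gamma/3)/(3\kappa/5)\le3\gamma/\kappa$. □

### A.3. Proof of Lemma 2

At the start of every round, distinct clusters have overlap below $\tau$. Writing a product of two numbers as their minimum times their maximum, Cauchy-Schwarz gives
$$\langle\sqrt{\mu_D},\sqrt{\mu_{D'}}\rangle\le\sqrt{2\tau}=1/k\qquad(D\ne D').$$

Suppose more than $k$ clusters remain. The exploration from $C$ lists $k$ distinct clusters. So the new marginal of $C$ is a mixture $\bar\mu=\sum_D\pi_D\mu_D$ with every $\pi_D\le1/k$. Let $H$ denote Shannon entropy. Then
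$$\begin{aligned}
H(\bar\mu)-\sum_D\pi_DH(\mu_D)&=\sum_D\pi_D\,\mathrm{KL}(\mu_D\|\bar\mu)\\
&\ge-2\log\Big\langle\sum_D\pi_D\sqrt{\mu_D},\sqrt{\bar\mu}\Big\rangle\\
&\ge-\log\sum_{D,D'}\pi_D\pi_{D'}\langle\sqrt{\mu_D},\sqrt{\mu_{D'}}\rangle\ \ge\ \log(k/2).
\end{aligned}$$
The first inequality is Jensen's and the second is Cauchy-Schwarz. In the last, the diagonal and off-diagonal terms each contribute at most $1/k$.

Thinning preserves marginals, and merging only discards some of them. So $\min_CH(\mu_C)$ grows by at least $\log(k/2)$ in the round. Since entropy is at most $\log n$, there are at most $R-1$ such rounds.

If at most $k$ clusters remain, every exploration lists all of them. The new marginals then coincide, and all clusters merge in that round. □

### A.4. Proof of Lemma 3

We use induction on $t$. The case $t=0$ is immediate. Consider round $t+1\le R$.

*Explore.* The experiment uses a corrupted edge with probability at most $(k-1)/(20k^3R)$. If it uses none, each step adds at most $2\Delta_t+\eta$ to the error of $o_j$. If the claim drawn from $\Pi_{C_J}$ also has error at most $\Delta_t$, the new claim has error at most
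$$\Delta'=\Delta_t+(k-1)(2\Delta_t+\eta).$$

*Thin.* Passing to the stated quantiles increases the mass on either side of any interval by at most $1/(2Q)$. After thinning, a claim therefore has error above $\Delta'$ with probability at most
$$\frac t{10k^2R}+\frac{k-1}{20k^3R}+\frac1Q\le\frac{t+1}{10k^2R}\le\frac1{10k^2}.$$

*Merge.* The law of $v$ is bounded pointwise by both $\mu_C/\tau$ and $\mu_D/\tau$. So the probability that $s$ or $s'$ has error above $\Delta'$ is at most $2/(10k^2\tau)=2/5$. Every median of $s-s'$ is therefore within $2\Delta'$ of $\theta^*_{r_D}-\theta^*_{r_C}$. The new offsets have error at most
$$\Delta_t+2\Delta'=(4k-1)\Delta_t+2(k-1)\eta\le\Delta_{t+1}.$$
Since also $\Delta'\le\Delta_{t+1}$, the induction is complete. □

### A.5. Proofs of Theorem 2 and Corollary 1

As $\gamma^*\le\kappa$ and $R=O(\log n)$, a small enough $c_1$ ensures $\gamma\le\kappa/(60k^3R)$. Lemmas 1–3 bound the error of the final offsets by
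$$(4k)^R\eta\le4k\,n^{\log(4k)/\log(k/2)}\eta\le4k\,n^{1+\epsilon}\eta.$$
Normalizing the weights at most doubles this bound.

Each stored distribution has at most $nQ$ atoms, and each exploration has at most $n^{k-1}$ edge sequences. All probabilities are rationals of polynomial length. Every offset and claim is a sum of at most $(4k)^R$ terms $y_{uv}$. Its exponential is thus a rational of polynomial length, and comparisons can be made exactly. So the running time is polynomial.

For the corollary, $L=\infty$ means $\eta=0$. For finite $L$, Hoeffding's inequality shows that all truthful labels are within $\sqrt{2\log n/L}\le1/(2(1+b))$ of their means, with probability at least $1-n^{-2}$. On the resulting range, $\log(p/(1-p))$ has derivative at most $4(1+b)$. Take $\eta=4(1+b)\sqrt{2\log n/L}$. □

### A.6. Proof of Lemma 4

By repeating the whole multiset of leaves, assume that every star has at least $d\ge10$ leaves. A *wire* is a path of length two through a new vertex. Build $G$ as follows.

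- Make a vertex for each node and a wire for each link.
- For each star, make a *hub* wired to its center. For each of its leaves, make a *port* that is wired to the leaf, adjacent to the hub, and adjacent to $d$ new pendant vertices.
- Add a special wire between $\mathbf 0$ and $\mathbf 1$.

Label every edge $1/2$, except that $\mathbf 1$ beats the middle vertex of the special wire with probability $2/3$.

Give each node $v$ a weight proportional to $2^{f^*(v)}$. Extend the weights so that they are constant along ordinary wires and pendant edges. Give the middle of the special wire the weight of $\mathbf 0$. The only incorrect labels are then on hub-port edges whose leaf differs from its center. These form at most a $1/d$ fraction of the edges at any hub or port.

Now suppose some cut has load below $2/5$. It contains no edge at a vertex of degree one or two, so it respects all wires and pendant edges. At a hub with $\ell$ ports it contains fewer than $\frac25(\ell+1)\le0.45\,\ell$ edges. Its sides therefore define a light labeling with $f(\mathbf 0)=f(\mathbf 1)$. By (ii), all nodes lie on one side, and hence so do all vertices. This contradiction gives $\kappa\ge2/5$, and Theorem 1 gives $\gamma^*\ge1/5$. □

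### A.7. Star Systems from Frames

Lemmas 5 and 6 use a common construction. Fix a formula, whose satisfying assignments we call *solutions*, and a prime $q$. A set is *small* if it has fewer than $d$ elements.

- A *frame* $F$ is a finite set $\Omega_F$ of strings, called *cells*, together with a circuit mapping each solution $z$ to a cell $F(z)$. We always include a trivial frame with one cell.
- An *arrow* $\Phi:F'\to F$ is a map $\Omega_{F'}\to\Omega_F$ with $\Phi(F'(z))=F(z)$ for every solution $z$.
- A *bundle* is a family of arrows $\Phi_t:F\to F_t$, indexed by $t\in\mathbb F_q$, such that any two distinct cells have the same image for at most $q/d^2$ values of $t$.

A collection of frames, arrows and bundles defines a star system. Its nodes are the terminals and the following pairs $(F,A)$ with $A\subseteq\Omega_F$.

1. Every small $A$ gives a node. Link each $(F,\emptyset)$ to $\mathbf 0$. Link the full set on the trivial frame to $\mathbf 1$.
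2. For each arrow $\Phi:F'\to F$ and each small $A\subseteq\Omega_F$, list $\Phi^{-1}(A)$ lexicographically. Every union of at most $d$ intervals of this list gives a node on $F'$. Link $(F,A)$ to $(F',\Phi^{-1}(A))$. Any $d$ disjoint nonempty intervals give a star, whose center is their union and whose $d$ leaves each omit one interval.
3. For each bundle and each small $A\subseteq\Omega_F$, add a star with center $(F,A)$ and leaves $(F_t,\Phi_t(A))$ for $t\in\mathbb F_q$.

A solution $z$ defines the *honest* labeling, which gives $(F,A)$ the label 1 exactly when $F(z)\in A$, and gives the terminals the labels 0 and 1. This labeling is $(1/d)$-light. In a star of type 2, at most one omitted interval contains $F'(z)$. In a star of type 3, all leaves have label 1 if $F(z)\in A$. Otherwise at most a fraction $|A|/d^2$ of them do.

**Lemma 7.** *Let $f$ be light with $f(\mathbf 0)=0$, and call $A$ marked on $F$ if $f(F,A)=1$.*

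*(a) Every marked set contains a small marked set.*

*(b) If $A$ is small and marked on $F$, and $\Phi:F'\to F$ is an arrow, then some small subset of $\Phi^{-1}(A)$ is marked on $F'$.*

*(c) If $A$ is small and marked on $F$, and $(\Phi_t)$ is a bundle from $F$, then $\Phi_t(A)$ is marked on $F_t$ for some $t$.*

*Proof.* A marked set that is not small is a union of at most $d$ intervals of some list. Among the marked unions of this kind that it contains, take a minimal one. If this had at least $d$ elements, we could divide it into exactly $d$ nonempty intervals. By minimality, all leaves of the resulting star would be unmarked, contradicting lightness. This proves (a).

Part (b) follows from (a) and the link in item 2. Part (c) follows from the star in item 3. □

We call (b) *pulling back* and (c) *pushing forward*.

### A.8. Proof of Lemma 5

Index the variables of $\psi$ by points of $\{0,1\}^m$, where $m=O(\log N)$. Take a prime $q\in[6d^2m,12d^2m]$. For an assignment $z$, let $P_z:\mathbb F_q^m\to\mathbb F_q$ be the multilinear polynomial that equals $z$ at these points and vanishes at the other Boolean points.

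Put $\Lambda=\lceil c\,d\log q\rceil$. Let $\rho=2^{-r}$ be the largest power of two with $\rho\le1/(2d(\Lambda+1))$, and put $K=100d/\rho$. Since $m\le d$ and $\log K=O(\log q+\log c)$, a large enough constant $c=c(\delta)$ gives
$$(1+\delta)^\Lambda>d\,q^mK^d.\tag{1}$$

**Histories and point frames.** A *history* is a sequence $s=(C_1,a_1)\cdots(C_\ell,a_\ell)$ with $\ell\le\Lambda$. Here $C_i$ is a clause, and $a_i$ belongs to the set $\mathrm{Sat}(C_i)$ of its seven satisfying assignments. A solution *follows* $s$ if it agrees with every $a_i$.

We associate with $s$ a set $T_s$ of histories. For the empty history, $T_s=\{s\}$. In general, put
$$T_s^C=(T_s\setminus\{s\})\cup\{s(C,a):a\in\mathrm{Sat}(C)\},\qquad T_{s(C,a)}=T_s^C.$$
Each such set $T$ has at most $6\Lambda+1$ members. Every solution $z$ follows exactly one of them, denoted $T(z)$.

For every such $T$ and every $p\in\mathbb F_q^m$, include the frame
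$$F(T,p):\ z\mapsto(T(z),P_z(p)),$$
with cell set $T\times\mathbb F_q$. Include its arrow to the trivial frame.

**Curve frames.** Take a history $s$ of length below $\Lambda$, two clauses $C,C'$ (possibly equal), and a point $p$. Let $\sigma:\mathbb F_q\to\mathbb F_q^m$ be the curve of degree at most 6 that sends $0$ to $p$, sends $1,2,3$ to the variables of $C$, and sends $4,5,6$ to those of $C'$.

Include the frame $z\mapsto(T_s(z),P_z\circ\sigma)$. Its cells are the pairs $(h,g)$, where $h\in T_s$ and $g$ is a polynomial of degree at most $6m$, such that

- $a(g)=(g(1),g(2),g(3))$ lies in $\mathrm{Sat}(C)$;
- $a'(g)=(g(4),g(5),g(6))$ lies in $\mathrm{Sat}(C')$;
- $a(g)$ and $a'(g)$ agree on shared variables.

For $T\in\{T_s,T_s^C,T_s^{C'}\}$ and $t\in\mathbb F_q$, include the arrow $(h,g)\mapsto(h_T,g(t))$ to $F(T,\sigma(t))$. Here $h_T=h$, except that $h=s$ becomes $s(C,a(g))$ when $T=T_s^C$, and becomes $s(C',a'(g))$ when $T=T_s^{C'}$. For each $T$ these arrows form a bundle. Indeed, $h_T$ determines $h$, and distinct polynomials agree at no more than $6m\le q/d^2$ points.

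Take the star system of Section A.7 for these frames, arrows and bundles.

**Random-set stars.** We add further nodes for each clause sequence $\mathbf C=(C_1,\dots,C_\Lambda)$ and each point $p$. Let $\mathcal U$ consist of the pairs $(h,e)$, where $e\in\mathbb F_q$ and $h$ is a history whose clauses form a prefix of $\mathbf C$. A solution $z$ *hits* $(h,e)$ if it follows $h$ and $P_z(p)=e$. It hits exactly $\Lambda+1$ pairs. We say that it hits a subset of $\mathcal U$ if it hits a member.

Call $M\subseteq\mathcal U$ *simple* if it is a small subset of $T_s\times\mathbb F_q$ for some $s$ with clause sequence $\mathbf C$. Subsets of simple sets are simple. The honest label of $(F(T_s,p),M)$ records whether $z$ hits $M$, whichever such $s$ is used. We link all these nodes and refer to them as $M$.

Use Fact 3 to assign $r$ pseudorandom bits to each element of $\mathcal U$, with independence $2dr$ and error $10^{-3}\rho^{2d}$. Let $U$ be the set of elements whose bits are all zero. The seed has length $O(d\log d)$, and
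$$\Pr(S\subseteq U)\in(1\pm10^{-3})\,\rho^{|S|}\qquad\text{whenever }|S|\le2d.\tag{2}$$

For each simple $B$ and each seed, add a node $[B,U]$. Its honest label records whether $z$ hits $B\cup U$. For simple sets $B\subseteq M$, add a star with center $M$ and one leaf $[B,U]$ for each seed with $M\setminus B\subseteq U$.

**Size and part (a).** Consider one of the new stars. If $z$ hits $M$, it hits $B\cup U$ at every leaf. Otherwise it misses $B$. By (2), each pair that it hits then lies in $U$ with conditional probability at most $2\rho$. So at most a fraction $2\rho(\Lambda+1)\le1/d$ of the leaves differ from the center. The honest labeling is therefore $(1/d)$-light.

There are $2^{O(\Lambda\log N)}$ histories and $q^{O(m)}$ points and curves. Each frame has $q^{O(m)}$ cells. Apart from its frames and arrow, a node or star is specified by $O(d)$ cells and at most one seed. As $\Lambda=O(d\log d)$, the system is compact.

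An honest label is computed by evaluating at most two frames and making $O(d)$ comparisons, or by testing $\Lambda+1$ pairs for membership in $B\cup U$. This takes a circuit of size $N^{O(1)}$.

**Part (b).** Suppose a light labeling separates the terminals. After complementing it if necessary, $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$.

*Step 1: moving between sets of histories.* Call $X\subseteq T$ *alive on $T$* if, for some $p$, a small subset of $X\times\mathbb F_q$ is marked on $F(T,p)$. Supersets of alive sets are alive, and the empty set is not alive.

For $W\subseteq T_s\setminus\{s\}$ and $Y\subseteq\mathrm{Sat}(C)$, write
$$W+_CY=W\cup\{s(C,a):a\in Y\}\subseteq T_s^C.$$
Pull a marked set back to a curve frame along an arrow with $t=0$, and push it forward along the appropriate bundle. This gives three implications.

- **(T1)** If $W\cup\{s\}$ is alive on $T_s$, then $W+_C\mathrm{Sat}(C)$ is alive on $T_s^C$.
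- **(T2)** If $W+_CY$ is alive on $T_s^C$, then $W\cup\{s\}$ is alive on $T_s$. If moreover $Y=\emptyset$, then $W$ is alive on $T_s$.
- **(T3)** If $W+_C\{a\}$ is alive on $T_s^C$, then $W+_{C'}Y'$ is alive on $T_s^{C'}$, where $Y'$ consists of the members of $\mathrm{Sat}(C')$ consistent with $a$.

*Step 2: many viable histories.* Call $s$ *viable* if it belongs to an inclusion-minimal alive subset of $T_s$. Pulling back from the trivial frame shows that the empty history is viable.

Let $s$ be viable, of length below $\Lambda$, with minimal alive set $W\cup\{s\}$. For a clause $C$, let $\mathcal Y_C$ be the family of minimal sets $Y$ for which $W+_CY$ is alive. This family is nonempty by (T1), and its members are nonempty by (T2).

For $Y\in\mathcal Y_C$, the set $W+_CY$ is itself minimal alive. No element coming from $Y$ can be removed, by the choice of $Y$. No element of $W$ can be removed, by (T2) and the minimality of $W\cup\{s\}$. Hence $s(C,a)$ is viable for every $a\in Y$.

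So $s$ has a viable extension under every clause. If it has only one under $C$, then $\mathcal Y_C=\{\{a_C\}\}$ for some $a_C$. If $C$ and $C'$ are two such clauses, (T3) shows that $a_C$ and $a_{C'}$ are consistent. All such clauses can therefore be satisfied at once, so they form at most a $1-\delta$ fraction of the clauses.

A uniformly random clause thus gives each viable history at least $1+\delta$ viable extensions on average. Choosing the best clause at each step, we obtain a sequence $\mathbf C$ with at least $(1+\delta)^\Lambda$ viable histories of length $\Lambda$.

*Step 3: many minimal marked sets.* For each of these histories $s$, take a minimal alive set $X\ni s$. Take a point $p$ and a small, inclusion-minimal marked set $M\subseteq X\times\mathbb F_q$ on $F(T_s,p)$. The histories occurring in $M$ form an alive subset of $X$, so they include $s$.

Fix the most frequent point $p$, and let $\mathcal M$ be the family of sets $M$ obtained with it. Each of them accounts for fewer than $d$ histories. By (1), $|\mathcal M|>K^d$. Every member of $\mathcal M$ is simple and marked, and all its proper subsets are unmarked.

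*Step 4: an overloaded star.* Choose $B\subseteq\mathcal U$ to maximize
$$K^{|B|}\cdot|\{M\in\mathcal M:B\subseteq M\}|.$$
The maximum exceeds $K^d$, so $|B|<d$ and at least two members of $\mathcal M$ contain $B$. Thus $B$ is a proper subset of a member, and is simple and unmarked.

Let $M$ be uniform among the members containing $B$, and put $D=M\setminus B$. By maximality, $\Pr(S\subseteq D)\le K^{-|S|}$ for every $S$.

Let $\mathbb P_0$ be the uniform law of the seed. Let $\mathbb P_1$ be the law obtained by drawing $M$ and then a uniform seed with $D\subseteq U$. Lightness at the star centered at $B$, and at the stars centered at the sets $M$, gives
$$\mathbb P_0\big(f[B,U]=1\big)\le0.45,\qquad\mathbb P_1\big(f[B,U]=1\big)\ge0.55.\tag{3}$$

Let $D'$ be an independent copy of $D$. Then
$$\mathbb E\,\rho^{-|D\cap D'|}\le\mathbb E_D\sum_{S\subseteq D}\rho^{-|S|}\Pr(S\subseteq D')\le\Big(1+\frac1{\rho K}\Big)^d\le e^{0.01}.$$
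Together with (2), this yields
$$\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2=\mathbb E_{D,D'}\frac{\mathbb P_0(D\cup D'\subseteq U)}{\mathbb P_0(D\subseteq U)\,\mathbb P_0(D'\subseteq U)}\le\frac{1.001}{0.999^2}\,e^{0.01}<1.02.$$
By Cauchy-Schwarz, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\frac12\sqrt{0.02}<0.1$. This contradicts (3). □

### A.9. Proof of Lemma 6

Choose $m=O(\log N)$ so that each circuit below has at most $2^m$ inputs and gates in total, and take a prime $q\in[6d^2m,12d^2m]$. This choice is not circular: for large $N$ we have $q\le N^3$, so these circuits have size $N^{O(1)}$ with an absolute exponent. Let $P_x$ be the multilinear extension of $x$, padded with zeros.

**Base frames.** For each $p\in\mathbb F_q^m$, include the frame $F_p:x\mapsto P_x(p)$, with cell set $\mathbb F_q$, and its arrow to the trivial frame. Every union of at most $d$ intervals of $\mathbb F_q$ is then a node on $F_p$, and $(F_p,\mathbb F_q)$ is linked to $\mathbf 1$. Let $v_i=(F_p,\{1\})$, where $p$ indexes the $i$th variable.

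**Copies of the two-terminal system.** For each $p$ and each $e\in\mathbb F_q$, apply Fact 1 to the circuit that tests whether $x$ satisfies $\varphi$ and $P_x(p)=e$. This gives a formula $\psi_{p,e}$ and a witness map $z_{p,e}$.

Whenever $e\notin A$ and both $(F_p,A)$ and $(F_p,A\cup\{e\})$ are nodes, add a fresh copy of the system of Lemma 5 for $\psi_{p,e}$. Link its terminal $\mathbf 0$ to $(F_p,A)$, and its terminal $\mathbf 1$ to $(F_p,A\cup\{e\})$.

For each node $v$ of this copy, define a NAND circuit $\Gamma_v$ on input $x$. If $P_x(p)=e$, it evaluates the circuit of $v$ at $z_{p,e}(x)$. Otherwise it outputs 1 exactly when $P_x(p)\in A$.

**Circuit frames.** Fix $\Gamma=\Gamma_v$, and index its gates by unused Boolean points. Let $P_x^j$ be the multilinear extension of $x$ together with the values of the first $j$ gates in topological order, with zeros elsewhere. Thus $P^0_x=P_x$.

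Include the frames $F^{\Gamma,j}_p:x\mapsto P^j_x(p)$, identifying $F^{\Gamma,0}_p$ with $F_p$. Link $v$ to $(F^{\Gamma,j}_p,\{1\})$, where $j$ is the number of gates and $p$ indexes the output.

Suppose gate $j$ reads the values indexed by $p'$ and $p''$. Let $\chi_j$ be the multilinear extension of the indicator of its own index. Then
$$P^j_x(p)=P^{j-1}_x(p)+\chi_j(p)\big(1-P^{j-1}_x(p')\,P^{j-1}_x(p'')\big).$$
For each $p$, let $\sigma$ be the curve of degree at most 2 that sends $0,1,2$ to $p,p',p''$. Include the frame $x\mapsto P^{j-1}_x\circ\sigma$, whose cells are all polynomials of degree at most $2m$. From it, include

- the arrow $g\mapsto g(0)+\chi_j(p)(1-g(1)g(2))$ to $F^{\Gamma,j}_p$;
- the bundle of arrows $g\mapsto g(t)$ to the frames $F^{\Gamma,j-1}_{\sigma(t)}$.

The final system consists of the star system of Section A.7 for the base and circuit frames, the copies, and the stated links. There are $q^{O(m+d)}$ copies, each compact. Each of their nodes contributes $N^{O(1)}q^{O(dm)}$ further nodes, links and stars. So the whole system is compact.

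Assume now that $x^*$ is the only satisfying assignment of $\varphi$.

**Condition (i).** Label the frame nodes honestly, and label each node $v$ of a copy by $\Gamma_v(x^*)$. A copy with $e=P_{x^*}(p)$ receives the labeling of Lemma 5(a). Every other copy receives a constant labeling. All added links are respected, so the labeling is $(1/d)$-light. It gives $v_i$ the label $x^*_i$.

**Condition (ii).** Let $f$ be light with $f(\mathbf 0)=f(\mathbf 1)$. We may assume that both labels are 0.

Fix $p$ and put $e^*=P_{x^*}(p)$. If $e\ne e^*$, the circuit defining $\psi_{p,e}$ is unsatisfiable, because $x^*$ is unique. Fact 1 and Lemma 5(b) then give
$$f(F_p,A)=f(F_p,A\cup\{e\})$$
whenever both are nodes. Growing the interval $\{e^*\}$ one element at a time yields $f(F_p,\{e^*\})=f(F_p,\mathbb F_q)=0$. For small $A$, removing elements one at a time yields $f(F_p,A)=f(F_p,A\cap\{e^*\})=0$. So no base frame has a small marked set.

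Fix $\Gamma$, and suppose that no frame $F^{\Gamma,j-1}_p$ has a small marked set. By Lemma 7(c), no curve frame for gate $j$ has one. By Lemma 7(b), no frame $F^{\Gamma,j}_p$ has one. Induction on $j$ and Lemma 7(a) show that all nodes on base and circuit frames have label 0. Every node of a copy is linked to one of these, so $f\equiv0$. □

### A.10. Proof of Theorem 3

Given a 3SAT instance, apply Fact 2 to obtain a formula $\varphi$ of polynomial size $N$. Apply Lemmas 6 and 4. Then attach pendant vertices to $\mathbf 0$, with label $1/2$, until the graph has
$$n=\lceil\exp(c\,d\log N\log d)\rceil$$
vertices, where $c$ is a large absolute constant. The proof of Lemma 4 is unaffected by this padding.

Run the assumed algorithm for its polynomial time bound. Set $x_i=1$ exactly when the estimate of $w^*_{v_i}/w^*_{\mathbf 0}$ exceeds $\sqrt2$, and accept if $x$ satisfies $\varphi$.

An unsatisfiable instance is never accepted. If $\varphi$ has a unique solution and $\gamma(n)\ge1/d$, we accept with probability at least $2/3$. Polynomially many repetitions therefore decide satisfiability in time $2^{O(d\log N\log d)}$.

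For (a), take $d=\lceil(\log N)^{2/\epsilon}\rceil$. Then $\log n=O(d^{1+\epsilon/2}\log d)$, so $(\log n)^{1-\epsilon}\le d$ for large $N$. The running time is quasi-polynomial.

For (b), take $d=\lceil N^\beta\rceil$ for a fixed $\beta\in(0,1)$. Then $\log n=\Theta(d\log^2d)$, so $(\log\log n)^2/\log n=\Theta(1/d)$. Hence $\gamma(n)\ge1/d$ for large $N$. The running time is $2^{O(N^\beta\log^2N)}$. Since $\beta$ is arbitrary and $N$ is polynomial in the original input size, the claim follows. □

### A.11. Cited Results

**Fact 1** (PCP theorem with its witness map; Arora et al., 1998; Dinur, 2007)**.** *There are $\delta>0$ and a polynomial-time map from Boolean circuits $\Gamma$ to 3-CNF formulas $\psi$ with the following properties. An input accepted by $\Gamma$ can be converted in polynomial time into a satisfying assignment of $\psi$. If $\Gamma$ accepts no input, every assignment violates at least a $\delta$ fraction of the clauses of $\psi$.*

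**Fact 2** (Valiant & Vazirani, 1986)**.** *There is a randomized polynomial-time map on 3-CNF formulas that preserves unsatisfiability. With inverse-polynomial probability, it sends a satisfiable formula to one with exactly one satisfying assignment.*

**Fact 3** (Naor & Naor, 1993; Alon et al., 1992)**.** *For all $J$, $t$ and $\xi\in(0,1)$, one can generate $J$ bits from a uniform seed of length $O(\log t+\log\log J+\log(1/\xi))$ so that any $j\le t$ of them take any prescribed values with probability within $\xi$ of $2^{-j}$. Each bit is computable from its index and the seed in time $\mathrm{poly}(t,\log J,\log(1/\xi))$.*
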